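# At Most Two Populations: Identifying Underrepresentation and Intersectional Bias from Biased Data Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study data from which positive examples have been filtered at unknown rates that multiply across overlapping groups. Diana and Tolbert correct this bias with a second, unbiased batch of data. We ask how many populations could have produced the biased batch in the first place. For independent groups and arbitrary base rates, the answer is at most two, unless fixing four attributes can make the base rate constant. Both numbers are sharp. Logistic base rates below one half always admit a second population, in which every base rate is reversed. We extend the two-population bound to sparsely dependent groups and sparsely interactive filters on an unknown graph, and prove a version for each intersection under any bounded interaction order. Finally, we give an algorithm that uses no unbiased data and outputs two hypotheses, one of which is nearly optimal. Choosing between them takes $O(\epsilon^{-2}\log(1/\delta))$ unbiased examples, whatever the number of groups, the severity of the bias, or the VC dimension.

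## 1 Introduction

Crenshaw (1989) argued that discrimination against a person who belongs to several groups cannot be understood one group at a time. Curry (2018) distinguishes an *additive* reading of this idea, in which separate disadvantages accumulate, from an *interactive* one, in which they change one another. Diana and Tolbert (2023) turned the additive reading into a model of data collection. Negative examples are always recorded, and each group membership multiplies the chance that a positive example is recorded by an unknown factor.

Such data appear to leave the world badly underdetermined. If a dataset shows few successful members of a group, then perhaps few succeed, perhaps their successes went unrecorded, or perhaps the truth lies anywhere in between. Diana and Tolbert therefore estimate each group's retention rate by comparison with unbiased data, such as records from a period of open admissions.

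We show that the intermediate accounts are usually impossible. Suppose a dataset shows five independent groups, each containing half of the records, and a person in $n$ of them has odds of success $2^{-1-n}$. Exactly two accounts with independent groups and multiplicative retention fit these data.

| | Size of each group | Odds of success | Retention of positives |
|---|---|---|---|
| First account | $1/2$ | $2^{-1-n}$ | $1$ |
| Second account | $2/3$ | $2^{1+n}$ | $4^{-1-n}$ |

Either nobody was filtered and each membership halves the odds of success, or each membership doubles those odds and cuts retention by a factor of four. The unbiased batch is needed only to choose between the two.

### 1.1 Related Work

Blum and Stangl (2020) study underrepresentation bias for two disjoint groups with equal base rates, and Sharma and Deshpande (2024) extend their analysis of recovery through fairness constraints. Diana and Tolbert (2023) allow overlapping groups and unequal base rates, but require unbiased examples from every group. Maity et al. (2023) fit log-linear weights using unlabeled target data and identify them through anchor sets.

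Independence is a known source of identification. Chatterjee and Carroll (2005) use it in case-control studies, where selection depends only on the label. Evans and Didelez (2015) show that marginal independence constraints can generically undo selection. Kanamori, Hirose and Yamamoto (2026) look for independent distributions among affine combinations of observed mixtures. In our setting selection depends on the label and on every attribute, and our main bounds hold without genericity.

The closest statistical precedent for a twofold ambiguity is due to Miao, Ding and Geng (2016). They show that a normal linear model with logistic missingness has at most two observationally equivalent parameter sets. Our mirror population uses the same reflection of the logistic function as their examples. Our upper bound, however, places no parametric model on the outcome.

Several proof ideas are borrowed. Passing from three solutions to a six-term identity follows the two-solution theorem for unit equations of Evertse, Győry, Stewart and Tijdeman (1988). The argument with growing subspaces follows Gordon and Schulman (2021); see also Lovitz and Petrov (2021). The induction for bounded interaction order is modeled on Bergelson (1987). Our algorithm is a minimum-distance method in the style of Yatracos (1985). Selecting from a list with a little trusted data is the semi-verified approach of Charikar, Steinhardt and Valiant (2017).

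### 1.2 Contributions and Novelty

To our knowledge, the number of populations consistent with intersectionally biased data has not been studied. Theorems 1 and 2 give the sharp bound for independent groups. Neither assumes conditional independence given the label, which Diana and Tolbert assume both before and after filtering. Theorem 3 also relaxes independence in the population and allows interactive bias. Theorem 4 gives a finite-sample guarantee with no unbiased data.

## 2 Preliminaries and Model Overview

Let $\mathcal D$ be a distribution over pairs $(\mathbf x,y)$ with $y\in\{0,1\}$. The features $\mathbf x$ determine $k$ attributes $z=(z_1,\dots,z_k)$ in a finite grid $\mathcal Z=\prod_i\mathcal Z_i$. A binary attribute is a group indicator, and mutually exclusive categories form a single attribute.

We call $z$ a *cell*. A *$j$-fold intersection* is a set of cells obtained by fixing at most $j$ attributes. We write $\mu(z)=\Pr[z]$ and call $\eta(z)=\Pr[y=1\mid z]$ the *base rate*. Throughout, $\mu>0$ and $0<\eta<1$. All proofs are in the Appendix.

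### 2.1 Independence and Multiplicative Retention

The filter keeps every negative example. It keeps a positive example in cell $z$ with probability $1/W_0(z)$, regardless of its other features. A positive function on $\mathcal Z$ is *multiplicative* if it has the form $\prod_iF_i(z_i)$.

**Assumption 2.1.** The functions $\mu$ and $W_0$ are multiplicative.

**Justification of the Assumption.** This is weaker than the assumptions of Diana and Tolbert. They take $\mu$ to be a product law, and also the law of $z$ among positives before and after filtering. The retention probability is proportional to the ratio of the last two laws, so it is multiplicative. We relax Assumption 2.1 in Section 2.4 and keep it everywhere else.

### 2.2 The Biased Distribution and Its Explanations

Let $\mathcal D_\beta$ be the law of a retained example, and put
$$f(z)=\Pr_{\mathcal D_\beta}[z,\,y=0],\qquad g(z)=\Pr_{\mathcal D_\beta}[z,\,y=1].$$
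A proposed weight $W$ defines the reweighting function $w_W(\mathbf x,y)=1-y+yW(z)$. The only population that the filter $1/W$ turns into $\mathcal D_\beta$ is proportional to $w_W\mathcal D_\beta$, and its cell masses are proportional to $f+Wg$.

**Definition 2.1 (Explanation).** An *explanation* is a pair $(M,W)$ of multiplicative functions with $W\ge1$ and $M=f+Wg$.

Explanations correspond exactly to the populations consistent with $\mathcal D_\beta$ and Assumption 2.1. Let $(M_0,W_0)$ be the true one. Call a pair $(\rho,\sigma)$ of positive functions a *solution* if
$$\rho-1=\eta\,(\sigma-1).\tag{1}$$

**Lemma 2.1.** A multiplicative pair $(M,W)$ with $W\ge 1$ is an explanation if and only if $(\rho,\sigma)=(M/M_0,W/W_0)$ is a solution. Its base rate is then $\eta\sigma/\rho$. Two solutions that agree at a cell in any one of $\rho$, $\sigma$ and $\rho/\sigma$ agree there in all three.

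### 2.3 Counting Explanations

**Theorem 1.** For any three distinct explanations, there is a set of at most four attributes such that all the ratios $M_j/M_l$ and $W_j/W_l$ depend only on those attributes. Consequently, if $\eta$ is nonconstant on every 4-fold intersection, there are at most two explanations. Neither statement holds with four replaced by three.

**Remark 2.1.** Some condition on $\eta$ is needed, since for constant $\eta$ every constant $\sigma$ gives a solution. Under the assumptions of Diana and Tolbert, $\eta$ is itself multiplicative. The condition then holds whenever five groups have base rates different from the population's.

**Theorem 2.**

(a) Suppose $\eta$ is logistic, meaning that the odds $o=\eta/(1-\eta)$ are multiplicative. Suppose also that $o^2\le W_0$, which is automatic if $\eta\le1/2$. Then the *mirror* $(M_0/o,\,W_0/o^2)$ is an explanation with base rate $1-\eta$. If $o$ depends on at least five attributes, there are exactly two explanations.

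(b) If at least four attributes take two or more values, then for Lebesgue-almost every $\eta$ the explanation is unique, whatever $\mu$ and $W_0$ are.

The table in the Introduction is an instance of part (a).

### 2.4 Dependent Groups and Interactive Bias

We now replace "multiplicative" in Definition 2.1 by one of two weaker conditions.

- An explanation is *$\Delta$-sparse* if, for some graph on the attributes with maximum degree at most $\Delta$, both $\log M$ and $\log W$ are sums of terms that each depend only on a clique. The graph may differ between explanations.
- An explanation has *order $r$* if $\log M$ and $\log W$ are sums of terms that each depend on at most $r$ attributes.

An attribute is *pivotal* at $z$ if changing it alone can change $\eta$.

**Theorem 3.**

(a) If the truth is $\Delta$-sparse and every cell has at least $15\Delta+6$ pivotal attributes, there are at most two $\Delta$-sparse explanations.

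(b) For every $r$ there is a number $K(r)$ with the following property. If the truth has order $r$ and a cell $z$ has at least $K(r)$ pivotal attributes, then $W(z)$ takes at most two values over all explanations of order $r$.

**Remark 2.2.** Neither part limits the strength of the interactions. Part (b) covers, for example, group memberships drawn from an arbitrary Ising model.

## 3 Algorithm Overview

The algorithm collects the weights that make the attributes look independent in the reweighted sample. A stable form of Theorem 1 shows that two well-separated weights in this collection cannot both be far from the truth.

A *threshold set* has the form $\{z:\sum_i a_i(z_i)>c\}$. Complements of threshold sets, and sets obtained by fixing attributes, are again threshold sets. Let $\mathcal A$ be the family of intersections of eight threshold sets. Write $M(A)=\sum_{z\in A}M(z)$, and let $\widehat{\mathbb E}$ denote the average over the biased sample.

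**Algorithm 1: Two-Candidate Learning**

**Input:** a biased sample, a class $\mathcal H$, and parameters $\kappa,\epsilon$. Set $s=\kappa\epsilon/12$ and $\xi=s^{C_1}$, where $C_1$ is a large absolute constant.

1. Let $\mathcal C$ be the set of multiplicative pairs $(M,W)$ with $1\le W\le1/\kappa$ and $|M(A)-\widehat{\mathbb E}[w_W1_A]|\le\xi$ for all $A\in\mathcal A$.
2. Choose any weight $W_1$ occurring in $\mathcal C$. If some weight $W$ occurring in $\mathcal C$ has $\widehat{\mathbb E}[y|W-W_1|]>2s$, set $W_2=W$. Otherwise set $W_2=W_1$.
3. For $j=1,2$, return an $h_j\in\mathcal H$ minimizing $\widehat{\mathbb E}[w_{W_j}1\{h(\mathbf x)\ne y\}]$.

### 3.1 Theorem Overview

**Assumption 3.1 (Regularity).** For some $\kappa\in(0,1/2]$, each attribute has at most $1/\kappa$ values, $W_0\le1/\kappa$, and $\kappa\le\eta\le1-\kappa$. Moreover, every 4-fold intersection $U$ has a threshold set $H$ with $|\mathrm{Cov}_{\mathcal D}(y,1_H\mid U)|\ge\kappa$.

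Single cells are threshold sets, so this holds for some $\kappa$ exactly when the condition in Theorem 1 holds. For example, suppose five groups have frequencies in $[1/4,3/4]$ and each always shifts $\eta$ by at least $c$ in a fixed direction. Then the covariance condition holds with $\kappa=3c/16$, however large $k$ is.

Write $L_{\mathcal D}(h)=\Pr_{\mathcal D}[h(\mathbf x)\ne y]$. The *excess loss* of $h$ is $L_{\mathcal D}(h)-\inf_{h'\in\mathcal H}L_{\mathcal D}(h')$.

**Theorem 4.** There is an absolute constant $C$ with the following property. Let Assumptions 2.1 and 3.1 hold, let $\mathcal H$ have VC dimension $d$, and let $\epsilon,\delta\in(0,1)$. Run Algorithm 1 on
$$m_\beta\ \ge\ \frac{Cd}{(\kappa\epsilon)^2}+\frac{k+\ln(1/\delta)}{(\kappa\epsilon)^C}$$
independent biased examples. Then with probability at least $1-\delta$, one of $h_1,h_2$ has excess loss at most $\epsilon$.

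### 3.2 Implications for Agnostic PAC Learning

**Corollary 5.** In the setting of Theorem 4, an additional $\lceil 2\epsilon^{-2}\ln(4/\delta)\rceil$ unbiased examples yield a single hypothesis with excess loss at most $2\epsilon$, with probability at least $1-2\delta$.

Without unbiased examples, the list cannot be shortened. There are two populations, satisfying the assumptions with an absolute $\kappa$, that have the same biased distribution and for which no classifier has excess loss below $3/16$ on both.

## 4 Conclusion

When the base rate depends on enough attributes, structure in the population reduces a many-parameter correction problem to a choice between two accounts. For logistic base rates the two accounts disagree about the direction of every group's effect, so the remaining choice matters.

Our results have limitations. The exponent $C$ and the numbers $K(r)$ are not explicit, and we do not show that Algorithm 1 can be implemented efficiently. Theorem 4 is proved only for independent attributes. Its bound is polynomial in the largest weight, which can itself be exponential in $k$ if many groups are heavily filtered. We report no experiments.

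## A Appendix

### A.1 Missing Proofs

**Proof of Lemma 2.1.** We have $f=(1-\eta)M_0$ and $W_0g=\eta M_0$. Dividing $M=f+Wg$ by $M_0$ gives (1), and the base rate is $Wg/M=\eta\sigma/\rho$. Finally, both $\rho=1-\eta+\eta\sigma$ and $\rho/\sigma=\eta+(1-\eta)/\sigma$ are strictly monotone in $\sigma$. ∎

Now consider three solutions $(\rho_0,\sigma_0)=(1,1)$, $(\rho_1,\sigma_1)$ and $(\rho_2,\sigma_2)$. Define
$$p=(\log\rho_1,\log\sigma_1,\log\rho_2,\log\sigma_2),$$
$$P=(\rho_1\sigma_2,\ \rho_2,\ \sigma_1),\qquad Q=(\rho_2\sigma_1,\ \rho_1,\ \sigma_2).$$
Eliminating $\eta$ from (1) gives $(\rho_1-1)(\sigma_2-1)=(\rho_2-1)(\sigma_1-1)$. This is the first of the following identities, and the second is immediate:
$$P_1+P_2+P_3=Q_1+Q_2+Q_3,\qquad P_1P_2P_3=Q_1Q_2Q_3.\tag{2}$$
Call a cell *separating* if $1,\sigma_1,\sigma_2$ are distinct there.

**Lemma A.1.** Let $z$ be separating and put $t=(P,-Q)(z)\in\mathbb R^6$. For another cell $z'$, let $\lambda=(P,Q)(z')/(P,Q)(z)$ entrywise. If $t$ sums to zero on every level set of $\lambda$, then $p(z')=p(z)$.

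*Proof.* Each of the nine ratios $P_a/Q_b$ compares two different solutions in one of $\rho$, $\sigma$ and $\rho/\sigma$. By Lemma 2.1, none equals 1 at $z$. Hence each level set has at least three elements and contains terms of both signs.

Suppose there are two level sets. One contains two $P$'s and a $Q$, with value $u$. The other contains a $P$ and two $Q$'s, with value $v\ne u$. The product identity in (2) gives $u^2v=uv^2$, a contradiction.

So $\lambda$ has a constant value $u$. Since $\rho_1$, $\sigma_2$ and $\rho_1\sigma_2$ are all multiplied by $u$, we get $u=1$. ∎

### A.2 Proof of Theorem 1

**Lemma A.2.** If the three solutions are multiplicative and distinct, then $p$ depends on at most four attributes.

*Proof. Case 1: some cell $z$ is separating.* Suppose $p$ depends on attributes $1,\dots,5$. For each, choose a new value that changes $p$, and let $\lambda_i\in\mathbb R^6$ be the resulting multiplier of $(P,Q)$. Using entrywise products, put
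$$V_i=\operatorname{span}\Big\{\prod_{l\in A}\lambda_l:\ A\subseteq\{1,\dots,i\}\Big\}.$$
By (2) and multiplicativity, $t$ is orthogonal to $V_5$. Thus $\dim V_0=1$ and $\dim V_5\le5$, so $V_i=V_{i-1}$ for some $i$.

This space contains the all-ones vector and is closed under multiplication by $\lambda_i$. It therefore contains every polynomial in $\lambda_i$, including the indicators of its level sets. By Lemma A.1 the $i$th change leaves $p$ fixed, a contradiction.

*Case 2: no cell is separating.* Let $\omega$ be a primitive cube root of unity and put $\zeta=\omega\log\sigma_1+\omega^2\log\sigma_2$. The three possible coincidences among $1,\sigma_1,\sigma_2$ correspond to $\zeta$ lying on the three lines $\mathbb R,\omega\mathbb R,\omega^2\mathbb R$. Hence $\operatorname{Im}\zeta^3\equiv0$.

The function $\zeta$ is a sum of functions of single attributes. Call a nonzero change of $\zeta$ caused by changing one attribute an *increment*. Taking a third mixed difference of $\operatorname{Im}\zeta^3$ shows that any three increments from distinct attributes have a real product.

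Suppose $\zeta$ depends on at least four attributes. Any two increments can then be completed to such triples using the same two further increments, so their ratio is real. It follows that the cube of an increment is real, and all increments lie on one of the three lines, say $L$.

Thus $\zeta$ takes its values in a translate of $L$. This translate is not $L$ itself, since no two solutions agree everywhere. It therefore meets the three lines in only two points. But $\zeta$ takes at least three values, a contradiction.

So $\sigma_1,\sigma_2$ depend only on a set $T$ of at most three attributes. If two solutions agree at a cell $z$, then by Lemma 2.1 they agree on all of $\{z':z'_T=z_T\}$. The ratio of their $\rho$'s, being multiplicative, then depends only on $T$. At least two of the three pairs agree somewhere, since otherwise a single pair would agree everywhere. Hence $\rho_1,\rho_2$ depend only on $T$ as well. ∎

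Any explanation can play the role of $(M_0,W_0)$ in Lemma 2.1, so Lemma A.2 gives the first statement of Theorem 1.

For the second, suppose there are three explanations, and choose them to include the truth. Then $\rho_1,\sigma_1$ depend on at most four attributes. Fix these so that $\sigma_1\ne1$. On the resulting intersection, $\eta=(\rho_1-1)/(\sigma_1-1)$ is constant.

**Sharpness.** Let $a=(-4,0,3,4,5)$. For small $\alpha>0$ put
$$v_j=e^{\alpha a_j},\qquad c_j=\frac{10080\,\alpha^4}{\prod_{l\ne j}|v_j-v_l|}.$$
As $\alpha\to0$, $c\to(5,42,240,315,112)$. Fourth divided differences vanish on cubics, so
$$c_1v_1^n+c_3v_3^n+c_5v_5^n=c_2+c_4v_4^n\qquad(n=0,1,2,3).$$
Let $u_0,u_1$ be the roots of $u^2-c_2u+c_1c_3c_5/c_4$. They tend to $21\pm\sqrt{43/3}$. On $\{0,1\}^4$, with $n=z_1+z_2+z_3$, define
$$P'=(c_5v_5^n,\ c_1v_1^n,\ c_3v_3^n),\qquad Q'=(c_4v_4^n,\ u_{z_4},\ u_{1-z_4}).$$
These multiplicative functions satisfy both identities in (2). Set
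$$\rho_1=P'_1/Q'_3,\quad\sigma_1=Q'_1/P'_2,\quad\rho_2=Q'_1/P'_3,\quad\sigma_2=P'_1/Q'_2.$$
Their six terms $(P,Q)$ equal $(P',Q')$ times $P'_1/(Q'_2Q'_3)$, so (2) holds for them too.

For small $\alpha$ we have $\sigma_1>60$ and $4<\rho_1,\sigma_2<7$. Hence $\eta=(\rho_1-1)/(\sigma_1-1)$ lies in $(0,1)$ and has three distinct solutions. With uniform $\mu$ and $W_0=1$, all three give explanations.

The function $\rho_1$ depends on all four attributes. Changing $z_4$ changes $\rho_1$ but not $\sigma_1$, so it changes $\eta$. Increasing $n$ by one changes $\log\eta$ by
$$\alpha\Big(\frac{5\rho_1}{\rho_1-1}-\frac{8\sigma_1}{\sigma_1-1}\Big)+O(\alpha^2)<0.$$
So $\eta$ is nonconstant on every 3-fold intersection. ∎

### A.3 Proof of Theorem 2

(a) Since $\eta=o/(1+o)$, we have $\eta(o^{-2}-1)=o^{-1}-1$. Thus $(1/o,1/o^2)$ is a solution, with base rate $\eta/o=1-\eta$. The condition $o^2\le W_0$ makes it an explanation. If $o$ depends on five attributes, this explanation differs from the truth and $\eta$ is nonconstant on every 4-fold intersection. Theorem 1 excludes a third.

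(b) A solution with $\sigma\not\equiv1$ restricts to such a solution on one of finitely many subgrids $\{0,1\}^4$. It suffices to treat that grid, where $\log\rho$ and $\log\sigma$ are affine.

Fix the set $Z=\{\sigma=1\}$. Both affine functions vanish on $Z$, and they determine $\eta$ smoothly outside $Z$. If $Z$ is empty, $\eta$ is described by ten parameters. Otherwise the affine hull of $Z$ has dimension $j\le3$, and $|Z|\le2^j$. Then $\eta$ is described by at most $2(4-j)+2^j\le10$ parameters. These finitely many families have measure zero in $(0,1)^{16}$. ∎

### A.4 Proof of Theorem 3

A *move* changes one attribute, and two cells are *neighbors* if they differ by a move. Call a cell *split* if $p\ne0$ there. At a split cell some $\sigma_j\ne1$, so by (1) every move that changes $\eta$ also changes $p$.

**Proof of part (a).** Suppose there are three distinct explanations, including the truth. The union of their graphs has degree at most $D=3\Delta$, and each cell has at least $5D+6$ pivotal attributes.

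Fix a split cell $z$ and an attribute $i$. Greedily choose five other pivotal attributes, adjacent neither to $i$ nor to one another. Fix all attributes except these six as in $z$. On this subgrid the solutions are multiplicative and $p$ depends on at least five attributes. By Lemma A.2, two solutions coincide on it.

At most one pair agrees at a split cell, and $i$ was arbitrary. So exactly one pair $\pi(z)$ agrees at $z$, and it agrees at every neighbor of $z$.

Choose $\pi$ such that $S=\{z\text{ split}:\pi(z)=\pi\}$ is nonempty. Let $S^+$ consist of $S$ and its neighbors, so that $\pi$ agrees on $S^+$. We show that $S^+$ is closed under moves.

Let $z'$ be within two moves of some $z\in S$. Choose a move at $z$ that changes $p$, on an attribute neither equal nor adjacent to those where $z$ and $z'$ differ. The same move at $z'$ changes $p$ by the same nonzero vector, so one of its endpoints, $v$, is split. This change preserves the ratios within the pair $\pi$ and within the pair $\pi(v)$. If these pairs differed, the change would be zero. Hence $v\in S$ and $z'\in S^+$.

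Thus $S^+=\mathcal Z$, and the pair $\pi$ agrees everywhere, a contradiction. ∎

For part (b), an *$r$-monomial* is a function of finite sets of the form
$$E(A)=\prod_{S\subseteq A,\ 1\le|S|\le r}x_S,\qquad x_S>0.$$
We call the $x_S$ its *parameters* and set $x_S=1$ for $|S|>r$.

**Lemma A.3.** For every $r$ there is a $K(r)$ with the following property. If $E_1,\dots,E_6$ are $r$-monomials on subsets of $\{1,\dots,K(r)\}$ and $\sum_jt_jE_j\equiv0$, then for some $i$ the vector $t$ sums to zero on every level set of $j\mapsto E_j(\{i\})$.

*Proof.* Suppose this fails for every $K$. By the compactness theorem of first-order logic, it then fails for $r$-monomials on the finite subsets of $\mathbb N$, with coefficients and parameters in some ordered field. It therefore suffices to prove the following over any ordered field.

*Claim.* If a finite linear combination $F$ of $r$-monomials vanishes on all finite subsets of an infinite set $I$, then on some infinite subset of $I$ it is *formally zero*: the coefficients of monomials that coincide there cancel.

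Write $E\succ E'$ if, for some $n\ge1$, all parameters of $E/E'$ with $|S|=n$ exceed 1 and all those with $|S|>n$ equal 1. This is a strict partial order. It is compatible with multiplication and persists when $I$ shrinks. By Ramsey's theorem, we can shrink $I$ so that any finitely many given monomials are pairwise equal or comparable.

If the claim fails, there is thus a *counterexample*: a nonempty vanishing sum of pairwise comparable monomials with nonzero coefficients. Group its monomials into *classes* by their parameters with $|S|=r$. Monomials in different classes differ in every such parameter. Choose a counterexample with least $r$, and then with the fewest classes.

Clearly $r\ge1$. There are at least two classes, since otherwise dividing by one monomial would lower $r$. Write $F=F_1+\dots+F_c$ by class.

Fix $i\in I$ and define $(\mathsf SE)(A)=E(A\cup\{i\})$ on subsets of $I\setminus\{i\}$. This is a positive multiple of the monomial with parameters $x_Sx_{S\cup\{i\}}$. Hence $\mathsf S$ preserves both the classes and the order. The sum
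$$F\cdot\mathsf SF_1-\mathsf SF\cdot F_1=\sum_{a=2}^c\big(F_a\cdot\mathsf SF_1-\mathsf SF_a\cdot F_1\big)$$
vanishes, and its $c-1$ summands lie in distinct classes. Shrink the index set so that its monomials are equal or comparable. By minimality, each summand is formally zero.

Let $L_a$ be the $\succ$-largest term of $F_a$. Comparing largest terms in the summand $a=2$ gives $L_2\cdot\mathsf SL_1=\mathsf SL_2\cdot L_1$. So $R=L_2/L_1$ satisfies $R(A\cup\{i\})=R(A)$ for all $A$ in the smaller index set. Taking $|A|=0,1,\dots,r-1$ in turn shows that the parameters $x_{A\cup\{i\}}$ of $R$ equal 1. For $|A|=r-1$, this contradicts $L_1$ and $L_2$ being in different classes. ∎

**Proof of part (b).** If $W(z)$ takes three values, choose three explanations, including the truth, for which $z$ is separating. Choose $K(r)$ moves on distinct attributes, each changing $\eta$. On the cube they generate, the six terms divided by their values at $z$ are $r$-monomials. By (2) and Lemmas A.3 and A.1, one of the moves leaves $p$ fixed. This is impossible because $z$ is split. ∎

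### A.5 Discussion and Proof of Theorem 4

**Proof Sketch.** Part A makes Lemma A.2 quantitative on one fixed grid. Part B embeds that grid at random into $\mathcal Z$, which avoids any dependence on $k$. It shows that three separated approximate solutions nearly depend on only four attributes. Part C shows that this contradicts regularity. Part D passes to samples.

#### Part A

For pairs $(\rho_j,\sigma_j)$, define the residuals $e_j=\rho_j-1-\eta(\sigma_j-1)$.

**Lemma A.4.** There is an absolute constant $C_0\ge1$ with the following property. Let $0<\theta\le1/2$. On the grid $\{1,\dots,5\}^6$, let $\rho_1,\sigma_1,\rho_2,\sigma_2$ be multiplicative with values in $[\theta,1/\theta]$, and let $\eta$ take values in $[\theta,1-\theta]$. Suppose that:

1. any two of $1,\sigma_1,\sigma_2$ differ by at least $\theta$ somewhere;
2. in each of the first five coordinates, some move multiplies one of the four functions by at least $1+\theta$.

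Then $|e_1|$ or $|e_2|$ exceeds $\theta^{C_0}$ somewhere.

*Proof.* For fixed $\theta$, these configurations form a compact set. Let $\varphi(\theta)$ be the minimum over this set of $\min(1,\max_{j,z}|e_j(z)|)$, or 1 if the set is empty. Lemma A.2 gives $\varphi>0$. The function $\varphi$ is nondecreasing, and it is semialgebraic by the Tarski–Seidenberg theorem.

A semialgebraic function on a half-line is eventually bounded by a power of its argument (Bochnak, Coste and Roy, 1998, Proposition 2.6.1). Apply this to $x\mapsto1/\varphi(1/x)$. With monotonicity, it gives a $C_0$ such that $\varphi(\theta)>\theta^{C_0}$ on $(0,1/2]$. ∎

#### Part B

In Parts B and C, expectations are under $\mu$. Note that $s\le\min(\kappa,1/24)$. Suppose, for a contradiction, that there are multiplicative pairs with $s\le\sigma_j\le1/s$ such that
$$|\mathbb E[e_j1_A]|\le2\xi\quad(j=1,2;\ A\in\mathcal A),\qquad\mathbb E|\sigma_j-\sigma_l|\ge s^2\quad(0\le j<l\le2).\tag{3}$$
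On the threshold set $\{\rho_j>2/s\}$ we have $e_j\ge\rho_j-1/s$. Therefore
$$\Pr[\rho_j>2/s]\le2\xi,\qquad\mathbb E(\rho_j-2/s)_+\le2\xi.\tag{4}$$
Write $p(z)=\sum_ip_i(z_i)$. For independent cells $z,z'$ and a set $B$ of attributes, put
$$\Phi(B)=\mathbb E\min\Big(1,\Big\|\sum_{i\in B}\big(p_i(z_i)-p_i(z_i')\big)\Big\|_\infty\Big),\qquad\nu=s^{10}.$$

**Lemma A.5.** If $C_1$ is a large enough absolute constant, there is a set $T$ of at most four attributes with $\Phi(T^c)\le5\nu$.

*Proof.* We first show that there are no five disjoint sets $B_1,\dots,B_5$ with $\Phi(B_i)\ge\nu$. Suppose there are, and let $B_6$ contain the remaining attributes. Put $\theta=\nu/2$ and $\ell=\theta^{C_0}/4$.

*From averages to pointwise bounds.* Partition $\mathcal Z$ according to which interval $(n\ell,(n+1)\ell]$ contains each of $\rho_1,\sigma_1,\rho_2,\sigma_2$. Every part belongs to $\mathcal A$. At most $N=(3/(s\ell))^4$ parts meet $\{\rho_1,\rho_2\le2/s\}$. Call such a part *good* if its probability is at least $\xi/\ell$. By (4), a random cell lies outside the good parts with probability at most $(4+N/\ell)\xi$.

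Let $\tilde\eta$ be the conditional mean of $\eta$ on each part. On a good part, $e_j$ has conditional mean at most $2\ell$ in absolute value, and $\rho_j,\sigma_j$ each vary by at most $\ell$. So at every cell of a good part,
$$|\rho_j-1-\tilde\eta(\sigma_j-1)|\le4\ell=\theta^{C_0}.\tag{5}$$
In particular, $\rho_j\in[s-\theta,1/s+\theta]\subseteq[\theta,1/\theta]$ there.

*The random grid.* Draw independent cells $z^1,\dots,z^5$. Map $a\in\{1,\dots,5\}^6$ to the cell that takes its attributes in $B_i$ from $z^{a_i}$. Since the attributes are independent, each of these cells has law $\mu$. Multiplicative functions pull back to multiplicative functions on the grid.

By (3), each pair among $1,\sigma_1,\sigma_2$ differs by at least $s^2/2\ge\theta$ at a random cell with probability at least $s^3/2$. Use $z^1,z^2,z^3$ for the three pairs. For each $i\le5$, replacing block $B_i$ of $z^4$ by that of $z^5$ changes $p$ by at least $\theta$ in sup norm with probability at least $\nu/2$. These eight events are independent. So conditions 1 and 2 of Lemma A.4 hold with probability at least $(s^3/2)^3(\nu/2)^5$.

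Some grid point falls outside the good parts with probability at most $5^6(4+N/\ell)\xi$. The quantities $\nu,\ell,N$ are constants times fixed powers of $s$. So for large absolute $C_1$, this probability is smaller than the previous one. Some outcome then satisfies all hypotheses of Lemma A.4, with base rate $\tilde\eta$, and also satisfies (5) everywhere. This is a contradiction.

*Choosing $T$.* Scan the attributes in order, closing a block as soon as its $\Phi$ reaches $\nu$. At most four blocks close. Let $T$ consist of their last elements. Then $T^c$ is a disjoint union of at most five sets with $\Phi<\nu$, and $\Phi$ is subadditive. ∎

#### Part C

**Lemma A.6.** Under Assumption 3.1, condition (3) is impossible.

*Proof.* Take $T$ from Lemma A.5, and put
$$\rho^\circ=\min(\rho_1,2/s),\qquad\bar\rho=\mathbb E[\rho^\circ\mid z_T],\qquad\bar\sigma=\mathbb E[\sigma_1\mid z_T].$$
For $0<a,b\le2/s$ we have $|a-b|\le(2/s)\min(1,|\log a-\log b|)$. Resampling the attributes outside $T$ and using Jensen's inequality therefore gives
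$$\mathbb E|\rho^\circ-\bar\rho|\le10s^9,\qquad\mathbb E|\sigma_1-\bar\sigma|\le10s^9.$$
By (3) and (4), the function $\bar e=\bar\rho-1-\eta(\bar\sigma-1)$ satisfies $|\mathbb E[\bar e1_A]|\le4\xi+20s^9\le21s^9$ for all $A\in\mathcal A$.

Also $\mathbb E|\bar\sigma-1|\ge s^2-10s^9\ge s^2/2$, and $z_T$ takes at most $s^{-4}$ values. So some intersection $U=\{z_T=u\}$ has $\Pr[U]\,|\bar\sigma(u)-1|\ge s^6/2$. Take the set $H$ that Assumption 3.1 provides for $U$. Then
$$\frac{s^7}2\le\Pr[U]\,|\bar\sigma(u)-1|\,|\mathrm{Cov}(\eta,1_H\mid U)|=\big|\mathbb E[\bar e1_{U\cap H}]-\Pr[H\mid U]\,\mathbb E[\bar e1_U]\big|\le42s^9.$$
This is false for $s\le1/24$. ∎

#### Part D

We use a standard uniform bound (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14, with the bounded differences inequality). Suppose a class of $[0,b]$-valued functions has $L_2$ covering numbers at most $(2/u)^{O(n)}$ at every scale $ub$, $0<u\le1$, under every distribution. Then with probability $1-\delta$, all its averages over $m$ examples are within $O\big(b\sqrt{(n+\ln(1/\delta))/m}\big)$ of their means. Classes of pseudodimension $n$ have such covering numbers. The exponents add under sums and products, and are unchanged by absolute values.

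The multiplicative weights have pseudodimension $O(k/\kappa)$, and $\mathcal A$ has VC dimension $O(k/\kappa)$. So at the stated sample size, with probability at least $1-\delta$, the following hold for all multiplicative $W,W'$ with values in $[1,1/\kappa]$, all $A\in\mathcal A$ and all $h\in\mathcal H$:

- the averages of $w_W1_A$ and $y|W-W'|$ are within $\xi$ of their means;
- the average of $w_W1\{h(\mathbf x)\ne y\}$ is within $\epsilon/4$ of its mean.

On this event the truth belongs to $\mathcal C$. Let $Z_0=M_0(\mathcal Z)\in[1,1/\kappa]$. For a member of $\mathcal C$ with ratios $(\rho,\sigma)$ and residual $e$,
$$M(A)-\mathbb E_{\mathcal D_\beta}[w_W1_A]=Z_0\,\mathbb E_\mu[e1_A].$$
So every member satisfies the first half of (3), and has $s\le\sigma\le1/s$. Moreover,
$$\operatorname{dist}(W,W'):=\mathbb E_{\mathcal D_\beta}[y|W-W'|]=Z_0\,\mathbb E_\mu[\eta|\sigma-\sigma'|]\le\mathbb E_\mu|\sigma-\sigma'|/s.$$

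If Step 2 finds a second weight, then $\operatorname{dist}(W_1,W_2)>s$. By Lemma A.6, one of the two is within distance $s$ of $W_0$. If it finds none, then $\operatorname{dist}(W_1,W_0)\le2s+\xi\le3s$. In either case some $W_j$ is within $3s\le\epsilon/4$ of $W_0$.

For this $j$, the objective in Step 3 is within $\epsilon/2$ of $Z_0L_{\mathcal D}(h)$ for every $h\in\mathcal H$. Since $Z_0\ge1$, its minimizer has excess loss at most $\epsilon$. ∎

### A.6 Proof of Corollary 5

Choose whichever of $h_1,h_2$ makes fewer mistakes on the unbiased examples. By Hoeffding's inequality, both empirical losses are within $\epsilon/2$ of their means with probability at least $1-\delta$. This proves the first claim.

For the second, let $\mathbf x=z$ be uniform on $\{0,1\}^5$. Take $W_0=1$ and odds $o=\frac14(4/3)^{(z_1+\dots+z_5)/5}$, and let $\mathcal H$ consist of the two constant classifiers. This population and its mirror have the same biased distribution, and both are regular for an absolute $\kappa$.

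The true base rates are at most $1/4$, and the mirror's are at least $3/4$. Since $1/o\in[3,4]$, the mirror's cell probabilities are at least $\frac34\mu$. Any classifier $h$ therefore has excess loss at least $\frac12\mu(h=1)$ on the first population and at least $\frac38\mu(h=0)$ on the second. One of these is at least $3/16$. ∎
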